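# Neural Networks with Linear and Rounding Gates: Cubic VC Dimension up to a Logarithm

Claude

*Autonomous unpublished manuscript*

We study feedforward networks with real weights in which exact linear gates are combined with gates that round to a floating-point format of fixed precision and unbounded exponent range. When depth is unrestricted, the largest VC dimension attainable with $w$ weights is $\Omega(w^3)$ and $O(w^3\log w)$. Thus the quadratic lower bound of Koiran and Sontag improves by a factor $w$ when their threshold gates are replaced by rounding gates. When they are replaced by equality gates instead, the VC dimension drops to $O(w\log w)$. This closes the gap in the last exceptional case of their classification of piecewise $C^2$ activations.

## 1. INTRODUCTION

A network trained as a classifier is useful only if its performance on the training set predicts its performance on new data. In the distribution-free model of learning, the number of examples required for this is governed by the Vapnik–Chervonenkis (VC) dimension of the architecture [6]. One therefore wants to know how fast the VC dimension can grow with the number $w$ of weights, and how the answer depends on the gates.

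For threshold gates the answer is $\Theta(w\log w)$, by the work of Baum and Haussler [5] and Maass [15]. Koiran and Sontag [13] discovered that it rises to $\Omega(w^2)$ once linear gates are admitted, and they transferred this bound to sigmoidal gates. Goldberg and Jerrum [8] had proved an $O(w^2)$ bound for piecewise polynomial gates with a fixed finite number of pieces. Later work refined the dependence on the depth and on the numbers of gates of each kind [3, 4, 14], within the same quadratic limit. For the standard sigmoid there is an $O(w^4)$ upper bound [11], but no superquadratic lower bound appears to be known.

At the other extreme, some gates give infinite VC dimension to a single small architecture [19]. Rounding down to an integer is an example: the test $\theta x-\lfloor\theta x\rfloor\ge 1/2$ at $x=1,2,4,\dots$ reads off the binary digits of $\theta$. We know of no earlier example of a standard gate for which the growth was shown to be both finite and superquadratic.

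The result of [13] suggests asking how much linear gates can add to other discrete gates. We answer this for floating-point rounding, and as a special case for the power-of-two quantizers used in low-precision networks [16]. Fix any precision and any of the usual rounding modes, and leave the exponent range unbounded. Then there are architectures of linear and rounding gates with VC dimension $\Omega(w^3)$, and every such architecture has VC dimension $O(w^3\log w)$. The linear gates are needed, since without them the upper bound becomes $O(w^2\log w)$. In particular, networks of linear gates and rectifiers have VC dimension $O(w^2)$, but rounding the argument of each rectifier raises the maximum to $\Omega(w^3)$.

As in [13], the weights are arbitrary real numbers, weighted sums are exact, and the construction has depth proportional to $w$. The model therefore differs from that of [17], where the weights are floating-point numbers and every operation is rounded.

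The lower bound follows the plan of [13], in which the network selects a weight and then decodes it. The new feature is that a weight holds $n^2$ bits which can be reached at cost $O(n)$. The weight is a sum of $n$ widely separated powers of two, an *expansion* in the language of floating-point arithmetic [18], and each of the $n$ exponents holds $n$ bits.

The upper bound takes more work. A rounding gate has infinitely many pieces, so there is no finite list of polynomials whose sign patterns could be counted. Finiteness of the VC dimension does follow from a theorem of Günaydın and Hieronymi [9] on the real field with a predicate for the powers of two, but that theorem states no rate. We cover all computations on a sample by finitely many families, in each of which the exponents are affine functions of some integer variables. A dimension argument then controls the sumsets of the slopes of these functions, and with them the number of families.

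Two ingredients of this proof are adapted from other subjects. The alternative between one dominant term and two comparable terms is used in quantifier elimination for the powers of two [2, 7]. The comparison between the number of leading monomials and the dimension of a space of functions is standard in the theory of Gröbner bases and Newton–Okounkov bodies [12].

We also treat equality gates, for which the outcome is the opposite. Theorem 8 of [13] gives quadratic VC dimension for all piecewise $C^2$ activations outside three exceptional classes. The third class amounts to networks of linear and equality gates, and its VC dimension was left between $\Omega(w\log w)$ and $O(w^2)$. We show in Section 4 that the lower estimate is correct. The last section describes what happens when the exponent range is bounded.

### Basic Terminology and Definitions

An *architecture* is a connected directed acyclic graph with one sink. Its sources are the *inputs* and its other nodes are the *gates*. A gate with activation $\sigma$, whose predecessors have values $z_1,\dots,z_{f-1}$, has $f$ real *weights* $\theta_1,\dots,\theta_f$. Its value is $\sigma(t)$, where
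$$t=\theta_1z_1+\dots+\theta_{f-1}z_{f-1}+\theta_f$$
is its *net input*.

A *linear* gate has $\sigma(t)=t$. A *threshold* gate has $\sigma=H$, the indicator of $t\ge0$, and an *equality* gate has the indicator of $t=0$. The sink is always a threshold gate, and we do not mention it when listing the gate types of an architecture. Comparing a real output with a constant, as in [13], fits this convention at the cost of two weights.

A finite set of input vectors is *shattered* if each of its labelings by $0$ and $1$ is computed for some choice of weights. The *VC dimension* is the supremum of the sizes of shattered sets. Logarithms are to base 2.

For an integer $p\ge0$, consider the grid
$$G_p=\{\pm j2^e:\ j,e\in\mathbb Z,\ 2^p\le j<2^{p+1}\}.$$
A *step* is an open interval between two consecutive grid points. A *cell* is a step, a single grid point, or $\{0\}$. The cells partition $\mathbb R$.

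A *rounding function of precision $p$* is a map $\rho:\mathbb R\to\mathbb R$ which is constant on each step and satisfies $\rho(2t)=2\rho(t)$. It is *nontrivial* if it is nonzero on some step. A *rounding gate* is a gate with such an activation. The following are examples:

- the quantizer $\lambda(t)=\operatorname{sign}(t)\,2^{\lfloor\log|t|\rfloor}$, with $\lambda(0)=0$, which has precision $0$;
- rounding to a $p$-bit significand with unbounded exponent, whether upward, downward, toward zero or to nearest;
- $\max(0,\rho(t))$, for any rounding function $\rho$.

## 2. NETWORKS OF LINEAR AND ROUNDING GATES

In this section $\rho$ is a nontrivial rounding function of precision $p$. The implied constants depend on neither $\rho$ nor $p$.

**PROPOSITION 1.** *Let $n,k,b\ge1$. Some architecture of linear gates and $\rho$-gates, with $O(n+k+b)$ weights and $O(k+b)$ $\rho$-gates, shatters $nkb$ points of $\{0,1\}^{n+k+b}$.*

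*Proof.* We begin with three devices, each using one $\rho$-gate.

The first extracts a leading term. Let $c$ be the midpoint of a step on which $\rho$ is nonzero. By scaling we may take $1<|c|<2$. Put $B=2^{p+3}$ and $R(t)=\rho(ct)/\rho(c)$. If $|t-1|\le2/B$, then $ct$ lies in the same step as $c$, so $R(t)=1$. Since $R(2t)=2R(t)$, we obtain
$$R(B^e+t)=B^e\qquad(e\in\mathbb Z,\ |t|\le 2B^{e-1}).\tag{1}$$

The second is a threshold gate. Since $\rho(2c)\ne\rho(c)$, there is a grid point $\gamma$ between $c$ and $2c$ at which the one-sided limits of $\rho$ differ. On any finite set of nonzero values of $t$,
$$H(t)=\frac{\rho(\gamma+\varepsilon t)-\rho(\gamma^-)}{\rho(\gamma^+)-\rho(\gamma^-)}$$
for all small $\varepsilon>0$. The value $t=0$ is avoided by first adding a small positive constant to $t$. Only finitely many net inputs will occur, so we may use threshold gates freely.

The third multiplies a power of $B$ by a bit, using the familiar absorption of a small summand by a large one. Put $M=B^{2^b}$. If $y=B^a$ for an integer $0\le a<2^b$, and $s\in\{0,1\}$, then (1) gives
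$$sy=R\bigl(y+M(1-s)\bigr)-M(1-s).\tag{2}$$

The points to be shattered are indexed by triples $(i,j,l)$ with $0\le i<n$, $0\le j<k$ and $0\le l<b$. A triple is presented as $(s,s',s'')$, the concatenation of the unit vectors indicating $i$, $j$ and $l$. Given a labeling $\phi$, define
$$a_{ij}=\sum_{l=0}^{b-1}\phi(i,j,l)\,2^l,\qquad \omega_i=\sum_{j=0}^{k-1}M^{-j}B^{a_{ij}}.$$
The exponents $a_{ij}-j2^b$ are strictly decreasing integers as $j$ increases. Hence the terms of $\omega_i$ that follow a given term add up to at most $2/B$ times that term.

On input $(i,j,l)$, a linear gate computes $v_0=\sum_h\omega_hs_h=\omega_i$. The network then computes
$$y_h=R(v_h),\qquad v_{h+1}=M(v_h-y_h).$$
By (1) and induction,
$$v_h=\sum_{h'\ge h}M^{h-h'}B^{a_{ih'}},\qquad y_h=B^{a_{ih}}\qquad(0\le h<k).$$
Using (2) once for each $h$, it forms $z_b=\sum_hs'_hy_h=B^{a_{ij}}$. So far $O(n+k)$ weights have been used.

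It remains to read the exponent of $z_b$. For $h=b-1,\dots,0$, let
$$d_h=H\bigl(z_{h+1}-B^{2^h}\bigr),\qquad z_h=z_{h+1}-\bigl(1-B^{-2^h}\bigr)d_hz_{h+1}.$$
By downward induction, $d_h$ is the binary digit of $a_{ij}$ in position $h$, and $z_h=B^{a_{ij}\bmod 2^h}$. In particular, each product $d_hz_{h+1}$ can be computed by (2). The output is
$$H\Bigl(\sum_{h=0}^{b-1}H\bigl(d_h+s''_h-\tfrac32\bigr)-\tfrac12\Bigr)=d_l=\phi(i,j,l).$$
This last part uses $O(b)$ weights. The graph does not depend on $\phi$, and it has $O(k+b)$ nonlinear gates. ■

The input dimension can be reduced to one.

**THEOREM 1.** *Let $\rho$ be a nontrivial rounding function. Linear gates and $\rho$-gates suffice to shatter the set $\{0,1,\dots,n^3-1\}\subset\mathbb R$ with $O(n)$ weights, and the cube $\{0,1\}^{3d}$ with $O(2^d)$ weights.*

*Proof.* Write $x=n^2i+nj+l$ with $0\le i,j,l<n$. The indicator of $i=h$ is
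$$H(x-hn^2)-H(x-(h+1)n^2).$$
A linear gate recovers $x-n^2i$ from $x$ and these indicators. Repeating the procedure gives the indicators of $j$ and of $l$. This takes $O(n)$ weights, and Proposition 1 applies with $k=b=n$.

For the cube, take $n=2^d$ and let one linear gate compute the integer whose binary digits are the inputs. ■

### 2.1. A Single Activation Function

The two kinds of gates can be merged into one. For $\rho=\lambda$, the activation in the next statement is strictly increasing, and it has slope one between its jumps.

**PROPOSITION 2.** *Let $\sigma(t)=t+\rho(t)$. A set shattered with $w$ weights using linear gates and $\rho$-gates is shattered with $O(w)$ weights using only $\sigma$-gates, and conversely.*

*Proof.* With $c$ as above, the identity
$$t=\frac{\sigma(c+\varepsilon t)-\sigma(c)}{\varepsilon}$$
holds on any finite set once $\varepsilon>0$ is small enough. So one $\sigma$-gate replaces a linear gate. Since $\rho(t)=\sigma(t)-t$, two $\sigma$-gates replace a $\rho$-gate. The outer affine operations are absorbed into the weights of the receiving gates, and each edge gives rise to at most four edges.

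Conversely, a $\sigma$-gate is replaced by a linear gate computing $t$, a gate computing $\rho(t)$, and a linear gate adding the two. ■

## 3. AN UPPER BOUND FOR ARBITRARY ROUNDING GATES

We now show that the construction is optimal up to a logarithm. Different gates may use different rounding functions, and the inputs are arbitrary real vectors.

**THEOREM 2.** *Consider an architecture with $w$ weights, made of linear gates, threshold gates and rounding gates of precision $p$. Let $U$ be the number of threshold and rounding gates, including the sink. Its VC dimension is*
$$O\bigl(wU(p+U\log w)\bigr).$$
*If it has no linear gates, its VC dimension is $O\bigl(w(p+U\log w)\bigr)$. The implied constants are absolute.*

For fixed $p$ the first bound is $O(wU^2\log w)$. Proposition 1 gives $\Omega(wU^2)$ whenever $U\le w$ and $U$ exceeds an absolute constant. Together with Theorem 1 and Proposition 2, we obtain the result announced in the introduction.

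**COROLLARY 1.** *Fix a nontrivial rounding function $\rho$. The largest VC dimension of an architecture of linear gates and $\rho$-gates with at most $w$ weights is $\Omega(w^3)$ and $O(w^3\log w)$. The same holds for the single activation $t+\rho(t)$.*

The first assertion of Theorem 2 follows from the second by eliminating the linear gates, as in [13, Section 5]. The net input of each nonlinear gate is an affine function of the inputs and of the earlier nonlinear gates, with coefficients depending only on the weights. There are at most $w$ inputs. Regarding all these coefficients as independent weights gives an architecture with $U$ gates, none of them linear, and $O(wU)$ weights. It computes every function that the original architecture computes.

For the rest of the section, then, there are no linear gates. Fix input vectors $x_1,\dots,x_m$ with $m\ge w$, and put
$$K=2m(w+2),\qquad \eta=\frac{2^{-p-4}}{K},\qquad T=(w+1)^{U+1},\qquad Q=(m+1)T^2\Bigl(1+\log\frac T\eta\Bigr).$$

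By a *sum* on $\mathbb Z^r$ we mean a function
$$F(u)=\sum_\alpha c_\alpha2^{\alpha\cdot u},$$
where the $c_\alpha$ are real and $\alpha$ ranges over a finite subset of $\mathbb Z^r$. This representation is unique. The nonzero summands are the *terms* of $F$, and $\alpha$ is the *slope* of its term. A *monomial* is a sum with at most one term. The zero monomial is assigned slope $0$.

A sum $F$ is *settled* at $u$ in either of two cases:

- $F$ is identically zero. We then put $\hat F=0$.
- $F$ has a term $\hat F$ such that the absolute values of the other terms at $u$ add up to at most $\eta|\hat F(u)|$.

We call $\hat F$ the *dominant term* at $u$. It is unique, and its coefficient has the sign of $F(u)$.

For a finite set $A\subset\mathbb Z^r$ containing $0$, let $qA$ denote the $q$-fold sumset $A+\dots+A$. Thus $qA\subseteq KA$ for $q\le K$.

All affine maps below have integer coefficients. Composing a sum with an affine map applies a linear map to its slopes, after which some terms may merge or cancel. The number of terms cannot increase. Likewise, replacing $A$ by a linear image cannot increase $|KA|$.

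We need four lemmas. The first shows that sums can be made settled by passing to affine sublattices, of which there are few in each dimension.

**LEMMA 1.** *Let $F_1,\dots,F_q$ be sums on $\mathbb Z^r$ with at most $T$ terms each, where $q\le m+1$. There is a finite family of affine maps $\psi:\mathbb Z^{r(\psi)}\to\mathbb Z^r$ with*
$$\sum_\psi(2Q)^{r(\psi)}\le2(2Q)^r$$
*such that every $u\in\mathbb Z^r$ can be written as $\psi(v)$ with all of $F_1\circ\psi,\dots,F_q\circ\psi$ settled at $v$.*

*Proof.* We use induction on $r$. The identity map serves for every point at which all the $F_j$ are settled. For $r=0$ nothing else is needed.

Suppose that $F_j$ is not settled at $u$. Then the absolute values of its two largest terms at $u$ have ratio between $1$ and $T/\eta$. If their slopes are $\alpha\ne\alpha'$, the integer $(\alpha-\alpha')\cdot u$ lies in an interval of length $\log(T/\eta)$ determined by the two coefficients. So all remaining points lie on at most $Q$ hyperplanes.

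The integer points of each hyperplane, if there are any, form an affine image of $\mathbb Z^{r-1}$. Apply the induction hypothesis to the restrictions of the $F_j$ to each of these images. The total is at most
$$(2Q)^r+Q\cdot2(2Q)^{r-1}=2(2Q)^r.\qquad\blacksquare$$

**LEMMA 2.** *Let $F_1,\dots,F_q$ be sums whose slopes lie in a finite set $A\ni0$. Over all points at which they are all settled, the tuple $(\hat F_1,\dots,\hat F_q)$ takes at most $|qA|$ values.*

*Proof.* Discard the sums that vanish identically. We claim that the tuple is determined by the total of its slopes, which lies in $qA$.

Suppose that different tuples $(\tau_j)$ and $(\tau'_j)$, dominant at $u$ and $u'$ respectively, have the same total slope. Then the function $\prod_j|\tau_j/\tau'_j|$ is constant. But it is greater than $1$ at $u$ and less than $1$ at $u'$, a contradiction. ■

It is therefore important to keep the sumsets small. New slopes will come from ratios of determinants, whose degrees can grow by a factor comparable to the fan-in at every gate. The next lemma shows that the sumsets grow far more slowly than this would suggest.

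**LEMMA 3.** *Let $A\subset\mathbb Z^r$ be finite, with $0\in A$. Let $D_0,\dots,D_f$ be sums with $D_0\not\equiv0$, and let*
$$N_i=\sum_{h=1}^fZ_{ih}D_h\qquad(1\le i\le m),$$
*where the $Z_{ih}$ are monomials with slopes in $A$. Suppose that $D_0,N_1,\dots,N_m$ are settled at a point $u_0$. Let $A'$ consist of $A$ and the slopes of the monomials $\hat N_i/\hat D_0$. Then*
$$|KA'|\le\binom{K+f}{f}|KA|\le(K+1)^f|KA|.$$

*Proof.* Let $\|F\|$ be the total of the absolute values of the terms of $F$ at $u_0$. This is a submultiplicative norm on sums. Let $\delta$ be the slope of $\hat D_0$.

For each $\alpha\in A'$, choose a nonzero sum $E_\alpha$ which is settled at $u_0$ and whose dominant term has slope $\alpha+\delta$. If $\alpha\in A$, take $E_\alpha=2^{\alpha\cdot u}D_0$. Otherwise take a suitable $N_i$.

For each $\beta\in KA'$, fix a decomposition $\beta=\alpha_1+\dots+\alpha_K$ with all $\alpha_j\in A'$, and put
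$$P_\beta=E_{\alpha_1}\cdots E_{\alpha_K},\qquad \tau_\beta=\hat E_{\alpha_1}\cdots\hat E_{\alpha_K}.$$
The nonzero monomial $\tau_\beta$ has slope $\beta+K\delta$. Since $\eta\le1/(2K)$,
$$\|P_\beta-\tau_\beta\|\le\bigl((1+\eta)^K-1\bigr)\|\tau_\beta\|<\|\tau_\beta\|.$$

The $P_\beta$ are linearly independent. Indeed, the $\tau_\beta$ have distinct slopes, so a nontrivial relation $\sum c_\beta P_\beta=0$ would give
$$\sum|c_\beta|\,\|\tau_\beta\|=\Bigl\|\sum c_\beta\tau_\beta\Bigr\|=\Bigl\|\sum c_\beta(\tau_\beta-P_\beta)\Bigr\|<\sum|c_\beta|\,\|\tau_\beta\|.$$

On the other hand, every $P_\beta$ lies in the span of the functions
$$2^{\alpha\cdot u}D_0^{k_0}\cdots D_f^{k_f}\qquad(\alpha\in KA,\ \ k_h\ge0,\ \ k_0+\dots+k_f=K).$$
There are at most $\binom{K+f}{f}|KA|$ of these. ■

The last lemma is a version of the classical vertex argument for threshold gates. It lets us replace real weights by integer exponents.

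**LEMMA 4.** *Let $Z_1,\dots,Z_m,\theta\in\mathbb R^f$. There exist $\theta^*\in\mathbb R^f$ and $\varepsilon\in\mathbb R$ with the following two properties. For every $i$, the numbers $Z_i\cdot\theta^*$ and $Z_i\cdot\theta$ lie in the same cell. Moreover, $(\theta^*,\varepsilon)$ is the unique solution of a system of $f+1$ equations, each of one of the forms*
$$Z_i\cdot\theta^*+s\varepsilon=\gamma,\qquad \varepsilon=1,\qquad\theta^*_h=0,\tag{3}$$
*where $s\in\{-1,0,1\}$ and $\gamma\in G_p\cup\{0\}$.*

*Proof.* Define a polyhedron in the variables $(\theta^*,\varepsilon)$ by the constraint $\varepsilon\le1$ and the following constraints for each $i$:

- if the cell of $Z_i\cdot\theta$ is a point $\gamma$, require $Z_i\cdot\theta^*=\gamma$;
- if it is a step $(\gamma,\gamma')$, require $\gamma+\varepsilon\le Z_i\cdot\theta^*\le\gamma'-\varepsilon$.

The polyhedron contains $(\theta,\varepsilon)$ for small $\varepsilon>0$. Hence $\varepsilon$ attains a positive maximum on it, and every maximizer has the first property.

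A minimal nonempty face of the set of maximizers is an affine subspace, defined by turning some of the constraints into equations. As $\varepsilon$ is constant on this subspace, setting suitable coordinates $\theta^*_h$ to zero cuts it down to a point. Choose $f+1$ independent equations among those defining this point. ■

*Proof of Theorem 2.* Number the gates in topological order, and let gate $g$ have $f_g$ weights. For a given choice of weights, the values of the first $g$ gates on $x_1,\dots,x_m$ form an $m\times g$ array, which we call a *$g$-trace*.

A *template* of *rank* $r$ is an $m\times g$ array $Y$ of monomials on $\mathbb Z^r$. It *covers* the arrays $Y(u)$ with $u\in\mathbb Z^r$. Let $A(Y)$ consist of $0$ and the slopes of the entries of $Y$. The *mass* of a template of rank $r$ is $(2Q)^r$, and the mass of a family is the total mass of its members.

We construct finite families $\mathcal Y_0,\dots,\mathcal Y_U$ such that $\mathcal Y_g$ covers all $g$-traces and
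$$|KA(Y)|\le(K+1)^{f_1+\dots+f_g}\qquad(Y\in\mathcal Y_g).\tag{4}$$
The columns belonging to threshold gates will have constant entries. The family $\mathcal Y_0$ consists of the empty template, of rank $0$.

Suppose that $\mathcal Y_{g-1}$ has been constructed, and write $f=f_g$. Take a $g$-trace, and choose $Y\in\mathcal Y_{g-1}$, of rank $r$, and $u\in\mathbb Z^r$ such that the first $g-1$ columns of the trace equal $Y(u)$. We attach to the trace a record made in three stages. The record and $Y$ together will determine a template covering the trace. The family $\mathcal Y_g$ consists of all templates obtained in this way.

*Stage 1: the weights.* Let $Z_i=(Z_{i1},\dots,Z_{if})$ list the quantities which gate $g$ multiplies by its weights on input $x_i$. They are coordinates of $x_i$, entries of $Y$, and the constant $1$. All are monomials with slopes in $A(Y)$.

Apply Lemma 4 to the vectors $Z_i(u)$ and the actual weights of gate $g$. The activation is constant on cells, so $\theta^*$ produces the same column of the trace. If the $t$-th equation of the system has the first form in (3), write its right side as $j2^{e_t}$, where $j$ is an integer with $j=0$ or $2^p\le|j|<2^{p+1}$. For the other equations set $e_t=0$.

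Record the system, *except for the integers $e_1,\dots,e_{f+1}$*. The number of possibilities for each equation is at most
$$3m(2^{p+1}+1)+f+1\le S,\qquad\text{where } S=2^{p+4}m.$$

Regard the $e_t$ as new variables. Cramer's rule gives sums $D_0,\dots,D_f$ on $\mathbb Z^{r+f+1}$, determined by $Y$ and the record, such that at the actual point $(u,e)$ we have $D_0\ne0$ and $\theta_h^*=D_h/D_0$. Put $N_i=\sum_hZ_{ih}D_h$. The net input produced by $\theta^*$ on $x_i$ is $N_i/D_0$.

Each determinant has at most $U$ nonconstant columns, namely those coming from earlier gates and the column of right sides. Expanding along these columns shows that it has at most $(f+1)^U$ terms. So $N_i$ and $D_0$ together have at most $(f+1)^{U+1}\le T$ terms.

Let $\tilde A\subset\mathbb Z^{r+f+1}$ consist of $A(Y)$ and the unit vectors of the new variables. All slopes of $D_0$ and of the $N_i$ lie in $(f+2)\tilde A$. By (4),
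$$|K\tilde A|\le(K+1)^{f+1}|KA(Y)|\le\Gamma,\qquad\text{where }\Gamma=(K+1)^{w+1}.\tag{5}$$

*Stage 2: the orders of magnitude.* Apply Lemma 1 to $D_0,N_1,\dots,N_m$. Record a map $\psi$ for which $(u,e)=\psi(v)$ and the composed sums are settled at $v$. Record also their dominant terms at $v$. Since $(m+1)(f+2)\le K$, Lemma 2 and (5) allow at most $\Gamma$ tuples of dominant terms for each $\psi$.

From now on, all sums are understood to be composed with $\psi$, and all sets of slopes are replaced by their linear images. Write
$$\hat N_i/\hat D_0=c_i2^{\beta_i\cdot v},\qquad A'=A(Y)\cup\{\beta_1,\dots,\beta_m\}.$$
Lemma 3 and (4) give
$$|KA'|\le(K+1)^{f_1+\dots+f_g}.\tag{6}$$

At the actual point $v$ we have $N_i/D_0=\xi_i2^{\beta_i\cdot v}$, where $\xi_i$ belongs to the interval
$$J_i=c_i\cdot\Bigl[\frac{1-\eta}{1+\eta},\ \frac{1+\eta}{1-\eta}\Bigr].$$
If $c_i=0$, then $\xi_i=0$. Otherwise $J_i$ avoids $0$, and the absolute values of its endpoints differ by a factor of
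$$\Bigl(\frac{1+\eta}{1-\eta}\Bigr)^2\le1+5\eta<1+2^{-p-1}.$$
Consecutive grid points differ by a factor greater than $1+2^{-p-1}$. Hence $J_i$ contains at most one grid point.

*Stage 3: the exact cells.* If $J_i$ contains no grid point, the cell of $\xi_i$ is already determined, and we put $F_i=0$. If it contains the grid point $\gamma_i$, put
$$F_i=2^{\delta\cdot v}N_i-\gamma_i2^{(\beta_i+\delta)\cdot v}D_0,$$
where $\delta$ is the slope of $\hat D_0$. At the actual point,
$$F_i=2^{(\beta_i+\delta)\cdot v}D_0\,(\xi_i-\gamma_i).$$
The sign of $D_0$ is known from Stage 2, so the sign of $F_i$ determines the cell of $\xi_i$.

Each $F_i$ has at most $T$ terms. Its slopes lie in $2(f+2)\tilde A$, because $\delta$ and $\beta_i+\delta$ are slopes of terms of $D_0$ and $N_i$. Apply Lemma 1 to $F_1,\dots,F_m$. Record a map $\psi'$ for which $v=\psi'(v')$ and the composed sums are settled at $v'$, and record their dominant terms. Since $2m(f+2)\le K$, there are again at most $\Gamma$ tuples for each $\psi'$.

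The record now determines the cell of every $\xi_i$. As $\beta_i\cdot v$ is an integer, the value of gate $g$ on $x_i$ is
$$\rho(\xi_i)\,2^{\beta_i\cdot v}\qquad\text{or}\qquad H(\xi_i),$$
according as its activation is a rounding function $\rho$ or the threshold function. In either case this is a monomial determined by the record. Append these monomials to $Y$ as a new column, and compose the whole array with $\psi'$. The resulting template covers the trace. Its slopes lie in a linear image of $A'$, so (4) follows from (6).

*Counting.* Stage 1 has at most $S^{f+1}$ outcomes and raises the rank by $f+1$. By Lemmas 1 and 2, each of the other two stages multiplies the mass by at most $2\Gamma$. Therefore
$$\operatorname{mass}(\mathcal Y_g)\le(2QS)^{f_g+1}(2\Gamma)^2\operatorname{mass}(\mathcal Y_{g-1}).$$
Every template has mass at least $1$, and $\sum_g(f_g+1)\le2w$. It follows that
$$|\mathcal Y_U|\le(2QS)^{2w}(2\Gamma)^{2U}.$$
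Since $m\ge w\ge2$, we have $\log(QS)=O(p+U\log m)$ and $\log\Gamma=O(w\log m)$.

The last gate is a threshold gate, so each template in $\mathcal Y_U$ determines a single labeling of $x_1,\dots,x_m$. If these points are shattered, then
$$m\le Cw(p+U\log m)$$
for an absolute constant $C$. Either $m\le2Cwp$, or $m\le2CwU\log m$. In the second case $m=O(wU\log w)$, because $U\le w$. ■

## 4. NETWORKS OF LINEAR AND EQUALITY GATES

With equality gates, the presence of linear gates does not take the VC dimension beyond the bound for threshold networks.

**THEOREM 3.** *An architecture of linear and equality gates with $w$ weights has VC dimension $O(w\log w)$.*

The proof applies Heintz's method of counting irreducible components [10] to an adaptive sequence of tests. We use two known facts.

1. (Bézout inequality [10].) Let $V\subseteq\mathbb C^w$ be an irreducible variety, and let $P$ be a polynomial of degree at most $d$ which does not vanish identically on $V$. The irreducible components of $V\cap\{P=0\}$ have dimension $\dim V-1$, and their degrees add up to at most $d\deg V$.
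2. ([1, Theorem 8.3].) If $P_1,\dots,P_m$ are real polynomials of degree at most $d$ in $w\le m$ variables, then $(H(P_1(\theta)),\dots,H(P_m(\theta)))$ takes at most $2(2\mathrm e md/w)^w$ values.

*Proof of Theorem 3.* Fix $m\ge w$ input vectors. Here a *trace* is the array of values of the equality gates on these vectors. It makes sense for complex weights as well.

Given any array $\tau$ of proposed values, the net input of gate $g$ on the $i$-th vector becomes a polynomial $P^\tau_{ig}$ in the weights. It has degree at most $w$, and it depends only on the entries of $\tau$ for earlier gates.

For an irreducible variety $V\subseteq\mathbb C^w$, define an array $\tau(V)$ gate by gate. Its entry $(i,g)$ is $1$ exactly when $P^{\tau(V)}_{ig}$ vanishes identically on $V$. The *children* of $V$ are the irreducible components of the sets $V\cap\{P^{\tau(V)}_{ig}=0\}$, taken over the entries equal to $0$. By the first fact, the children have smaller dimension than $V$ and total degree at most $mw^2\deg V$. The tree generated from $\mathbb C^w$ therefore has at most
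$$\sum_{j=0}^w(mw^2)^j\le2(mw^2)^w$$
nodes.

Suppose that $\theta\in V$ has a trace different from $\tau(V)$. At the first gate where they differ, one of the polynomials vanishes at $\theta$ but not identically on $V$. So $\theta$ belongs to a child of $V$. Since the dimension cannot decrease forever, every trace equals $\tau(V)$ for some node $V$.

For a fixed trace and real weights, the labels are obtained by applying $H$ to $m$ fixed polynomials of degree at most $w$. By the second fact, the total number of labelings is at most $4(2\mathrm e m^2w^2)^w$. This is at least $2^m$ only if $m=O(w\log w)$. ■

**COROLLARY 2.** *Suppose that $\sigma$ differs from an affine function $at+b$, with $a\ne0$, on a finite nonempty set. The largest VC dimension of a $\sigma$-architecture with at most $w$ weights is $\Theta(w\log w)$. Consequently, for every piecewise $C^2$ activation with finitely many pieces, the largest VC dimension is either $O(w\log w)$ or $\Omega(w^2)$.*

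*Proof.* The difference $\sigma(t)-at-b$ is a fixed linear combination of indicators of points. So a $\sigma$-gate can be replaced by linear and equality gates at the cost of $O(1)$ additional weights, and Theorem 3 gives the upper bound.

Theorem 8 of [13] supplies the matching lower bound. It also gives $O(w\log w)$ for affine and piecewise constant activations, and $\Omega(w^2)$ for all remaining piecewise $C^2$ activations. ■

## 5. SOME REMARKS ON BOUNDED EXPONENTS

An actual floating-point format has a finite exponent field. To model a field of about $E$ bits, fix a nontrivial rounding function $\rho$. Let $\rho_E$ agree with $\rho$ for $2^{-2^E}\le|t|\le2^{2^E}$ and be constant on each of the three remaining intervals.

**PROPOSITION 3.** *There is a constant $E_0$ such that, for $E_0\le E\le w$, the largest VC dimension of an architecture of linear gates and $\rho_E$-gates with at most $w$ weights is $\Theta(w^2E)$. The constants depend only on the precision $p$ of $\rho$.*

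*Proof.* Bartlett, Harvey, Liaw and Mehrabian [3] prove the bound $O(wU\log(2s))$ for networks with $w$ weights and $U$ gates whose activations are piecewise linear with at most $s$ pieces. Here $U\le w$ and $s=O(2^{E+p})$, which gives the upper bound.

The network of Proposition 1 evaluates $\rho$ only at arguments of absolute value between $1$ and $4M=2^{(p+3)2^b+2}$. It therefore works with $\rho_E$ whenever $(p+5)2^b\le2^E$. Take $n=k$ to be a small constant fraction of $w$, and take
$$b=\min\{n,\ E-\lceil\log(p+5)\rceil\}.$$
Then $nkb=\Omega(w^2E)$. ■

So the passage from quadratic to cubic growth is gradual, and cubic growth requires an exponent field whose length is proportional to $w$. By Theorem 2, removing the bound on the exponent altogether gains at most a further logarithmic factor.

We have not determined whether that logarithm is necessary. Our upper bound also does not cover networks in which rounding gates are combined with exact rectifiers or with multiplication gates, since the elimination of linear gates no longer leaves only rounding and threshold gates. For such networks the cubic lower bound remains valid, and the VC dimension is finite by [9].
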